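\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Existence of EFX Allocations for Binary Submodular Chores\\ in Large Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of $m$ indivisible chores to $n$ agents whose cost functions are submodular with binary marginals, that is, matroid rank functions.
It is open whether such an instance always has a complete allocation that is envy-free up to any item (EFX).
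Let $T$ be the number of distinct cost functions.
We prove that a complete EFX allocation exists whenever $n\geq 300\,T^2\ln m$.
The matroids are arbitrary, and a cost function may belong to a single agent.
We also prove existence for every $m$ when each cost function is shared by at least $T$ agents.
Neither hypothesis guarantees EFX for general additive costs, already for $T=2$.
For binary submodular instances with no assumption on the population, we find a partial EFX allocation with at most $2T\ln m+1$ unallocated chores.
Given value oracles and the types of the agents, all three allocations can be computed in polynomial time.
The existence of complete EFX allocations for unrestricted populations remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the \emph{fair division} of chores, a set of unpleasant tasks has to be distributed among agents who disagree about their costs.
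When the chores are indivisible, an \emph{envy-free} (EF) allocation may not exist.
A central relaxation is \emph{envy-freeness up to any item} (EFX) \citep{CKMPS19}: an agent may envy another, but the envy must vanish when any one chore is taken out of her own bundle.
For chores, even this can be impossible.
Counterexamples are known for superadditive costs \citep{CS24}, submodular costs \citep{C26} and additive costs \citep{HT26}.
The question is therefore which classes of cost functions guarantee EFX.

A natural place to look is among costs with \emph{binary marginals}, where each additional chore costs $0$ or $1$.
For goods, binary marginals alone guarantee EFX \citep{BSY23}.
For chores, \citet{TWYZ25} proved existence for binary additive and binary cancelable costs, whereas \citet{LLTZ26} gave counterexamples with binary XOS and binary supermodular costs.
Between the cancelable and the XOS class lie the \emph{binary submodular} costs, which are the rank functions of matroids.
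They describe economies of scale.
For example, each worker may group the chores into batches in her own way, and pay one unit for every batch that she has to start.
For this class, \citet{TWYZ25} obtained a $2$-approximation of EFX and an EF allocation with at most $n-1$ unallocated chores.
They left the existence of complete EFX allocations open.

This paper answers their question affirmatively for large populations.
Two agents have the same \emph{type} if they have the same cost function, and $T$ denotes the number of types.
Having few types and many agents does not make EFX easy in general.
For additive goods, complete EFX allocations are known to exist for up to three types \citep{M23,HGNV25}.
For additive chores, the counterexample of \citet{HT26} works for every $n\geq4$, has $O(n)$ chores, and has just two types, with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ agents.

\subsection{Our results}
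Our main theorem allows the number of types to grow almost like $\sqrt n$ when $m$ is polynomial in $n$.
It assumes nothing about the matroids or about how the agents are distributed over the types.

\smallskip\noindent
{\bf Result 1} (Theorem~\ref{thm:main}){\bf .}
For binary submodular costs with $n\geq 300\,T^2\ln m$, a complete EFX allocation exists and can be computed in polynomial time.

\smallskip
If no type is rare, the dependence on $m$ disappears.
In particular, every instance with $n$ agents admits an EFX allocation of the same chores once each agent is replaced by $n$ copies of herself.

\smallskip\noindent
{\bf Result 2} (Theorem~\ref{thm:mult}){\bf .}
For binary submodular costs in which each of the $T$ types has at least $T$ agents, a complete EFX allocation exists and can be computed in polynomial time.

\smallskip
The first phase of the main algorithm applies to every population.
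It improves on the bound of $n-1$ unallocated chores when $T\ln m$ is small compared with $n$.
For EF no such improvement is possible, as $n$ identical agents and $n-1$ unit chores show.

\smallskip\noindent
{\bf Result 3} (Theorem~\ref{thm:partial}){\bf .}
For binary submodular costs, a partial EFX allocation with at most $2T\ln m+1$ unallocated chores can be computed in polynomial time.

\smallskip
We are not aware of an earlier theorem that gives complete EFX chore allocations for an unbounded number of arbitrary matroids.
We do not settle the question of \citet{TWYZ25} in full.
For instance, Results~1 and~2 do not cover instances in which all agents have different cost functions.

\paragraph{Techniques.}
The starting point is the equality graph of \citet{TWYZ25} and their rules for extending an EF allocation.
Their algorithm stops when a group of agents must receive one chore each and too few chores are left.
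An agent whose bundle is independent in her matroid can take one more chore without violating EFX, but the other agents may be unable to.
We first arrange that all but $O(T\log m)$ agents hold independent bundles.
The remaining case is a narrow gap, in which the leftover chores are too many for those agents and too few for everybody.

Inside this gap there are about $n$ leftover chores, and we use them to rebuild bundles by matroid exchanges.
If an exchange is blocked, some agent can absorb many chores for free, and we leave the gap from below.
If the rebuilding releases many useful chores, we leave it from above.
If neither happens, the rebuilding succeeds, and a single type can take the excess.

\subsection{Other Related Work}
For goods with matroid rank valuations, EFX is compatible with Pareto-optimality and truthfulness \citep{BEF21}.
For binary submodular chores, EFX is incompatible with Pareto-optimality \citep{TWYZ25}, so we consider fairness alone.
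\citet{BNV23} studied binary supermodular chores.
\citet{LWZ26} extended the results on binary additive chores to unequal entitlements, and obtained lotteries over EFX allocations for binary additive and cancelable costs.
\citet{SS26} used the equality graph to show that one unit of subsidy per agent removes all envy under binary marginals.

\section{Preliminaries}\label{sec:prelim}
There is a set $N$ of $n$ agents and a set $M$ of $m\geq1$ chores, also called items.
An allocation $\bX=(X_1,\ldots,X_n)$ consists of disjoint bundles.
Its \emph{pool} is $P=M\setminus\bigcup_iX_i$, and it is \emph{complete} if $P=\emptyset$.
We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$.

\paragraph{Cost Functions.}
Each agent has one of $T$ types.
The cost function $c_\tau$ of type $\tau$ is submodular, satisfies $c_\tau(\emptyset)=0$, and has all marginals in $\{0,1\}$.
Notation indexed by types is also used for agents, so $c_i$ is the cost function of the type of $i$.
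Algorithms are given the types and a value oracle for each $c_\tau$.
The \emph{closure} of $S$ for type $\tau$ is
\[\cl_\tau(S)=\{e\in M: c_\tau(S+e)=c_\tau(S)\}.\]
We use two standard facts about matroids \citep{O11}.
\begin{itemize}
\item[(M1)] If $S\subseteq S'$, then $\cl_\tau(S)\subseteq\cl_\tau(S')$. Adding any subset of $\cl_\tau(S)$ to $S$ changes neither its cost nor its closure for $\tau$.
\item[(M2)] If $c_\tau(S)<|S|$, then $c_\tau(S-f)=c_\tau(S)$ for some $f\in S$.
\end{itemize}

\paragraph{Fairness.}
An allocation is EF if $c_i(X_i)\leq c_i(X_j)$ for all $i,j\in N$.
It is EFX if $c_i(X_i-e)\leq c_i(X_j)$ for all $i,j\in N$ and all $e\in X_i$, including items of marginal cost zero.

Let $\bt=(t_1,\ldots,t_T)$ be a vector of nonnegative integers.
A set $S$ is \emph{valid} (for $\bt$) if $c_\tau(S)\geq t_\tau$ for every type $\tau$, and it is \emph{tight} for $\tau$ if $c_\tau(S)=t_\tau$.

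\begin{proposition}\label{prop:cert}
Suppose that every bundle is valid, and that each $X_i$ is tight for $i$ or has at most $t_i+1$ items.
Then the allocation is EFX.
\end{proposition}
\begin{proof}
In both cases $c_i(X_i-e)\leq t_i\leq c_i(X_j)$ for every $e\in X_i$ and every $j$.
\end{proof}

\paragraph{States.}
A \emph{state} is a possibly partial EF allocation.
In a state, all agents of type $\tau$ have the same cost $t_\tau$, called their \emph{level}.
Unless we say otherwise, validity and tightness refer to the levels.
The \emph{equality graph} has an edge $i\to j$, with $i=j$ allowed, whenever $X_j$ is tight for $i$.
Agents of the same type are joined by edges in both directions.

Let $k$ denote the highest level.
Agents and types of level $k$ are \emph{top}, and the others are \emph{low}.
Agent $i$ is \emph{open} if $|X_i|=c_i(X_i)$.
An agent is \emph{reachable} if a path, possibly of length zero, leads to her from an open agent.

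\begin{proposition}\label{prop:open}
In every state the following hold.
\begin{enumerate}
\item The open agents are exactly the top agents with $k$ items. Every top agent has an edge to every open agent.
\item Giving at most one pool item to each open agent yields an EFX allocation.
\end{enumerate}
\end{proposition}
\begin{proof}
A valid set has at least $k$ items, and a valid set with exactly $k$ items is tight for every top type.
This gives Property~1.
Property~2 follows from Proposition~\ref{prop:cert}.
\end{proof}

\subsection{Three Operations on States}
The first two operations adapt the update rules of \citet{TWYZ25}, which in turn build on the envy-cycle technique of \citet{LMMS04}.

\begin{lemma}[Replacing]\label{lem:replace}
Let $Y\subseteq X_j\cup P$ be valid and tight for agent $i$, and suppose that there is a path from $j$ to $i$.
Then there is a state with the same levels whose bundles are $Y$ and the $X_h$ with $h\neq j$, and in which $i$ holds $Y$.
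Only the agents on a shortest path from $j$ to $i$ change bundles, and at most two of them were open.
\end{lemma}
\begin{proof}
Give $Y$ to $i$, and give every other agent on the path the bundle of her successor.
All bundles are valid and tight for their holders.
Open agents are pairwise adjacent, so a shortest path contains at most two of them.
\end{proof}

\begin{lemma}[Raising]\label{lem:raise}
Let $C$ be a set of agents with no outgoing edge.
Let $e_j$, for $j\in C$, be distinct pool items such that $e_j\notin\cl_i(X_j)$ for every edge $i\to j$ with $i\in C$.
Adding $e_j$ to $X_j$ for all $j\in C$ gives a state, and open agents remain open.
\end{lemma}
\begin{proof}
For $i\in C$, every bundle that was tight for $i$, including her own, now costs her $t_i+1$.
All other bundles already cost her at least that much.
Agents outside $C$ keep their bundles, and no bundle shrinks.
The size and the cost of an open agent's bundle change by the same amount.
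\end{proof}

The third operation returns items to the pool.
It is a discrete relative of the monotonicity of envy-free allocations with money \citep{ADG91}.

\begin{lemma}[Lowering]\label{lem:lower}
Let $\emptyset\neq W\subsetneq N$ have no incoming edge.
In polynomial time we can obtain a new state by removing one item from each bundle in a nonempty subfamily of $(X_j)_{j\in W}$ and permuting the bundles within $W$.
\end{lemma}
\begin{proof}
For $j\in W$, the bundle $X_j$ costs each agent $i\notin W$ at least $t_i+1$, so we can pick some $f_j\in X_j$.
Form the bipartite graph between the agents in $W$ and their bundles, joining $i$ to $X_j$ when $X_j$ is tight for $i$.
Give this edge the weight $w_{ij}=c_i(X_j)-c_i(X_j-f_j)\in\{0,1\}$.
The current allocation is a perfect matching.
Let $\pi$ be a perfect matching of maximum weight.
By linear programming duality there are reals $a_i,b_j$ with $a_i+b_j\geq w_{ij}$ on all edges and with equality on $\pi$.
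Let $A$ be the set of indices $j$ minimizing $b_j$.
Remove $f_j$ from $X_j$ for each $j\in A$, and assign the bundles according to $\pi$.

Suppose that $i\in W$ has an edge of weight $1$ to some $j\in A$.
Then
\[1\geq w_{i\pi(i)}=a_i+b_{\pi(i)}\geq a_i+b_j\geq1 .\]
Hence $\pi(i)\in A$ and $w_{i\pi(i)}=1$.
Agent $i$ now pays $t_i-1$, and no bundle costs her less.
For any other $i\in W$, the bundles that were tight for her still cost $t_i$, she holds one of them, and the rest cost at least $t_i$.
Finally, every bundle still costs an agent $i\notin W$ at least $t_i$.
\end{proof}

\section{EFX Allocations with Few Unallocated Chores}\label{sec:partial}
In this section we compute a state with a small pool in which few agents fail to be open.

\begin{theorem}\label{thm:partial}
For binary submodular costs with $T$ types, a partial EFX allocation with at most $2T\ln m+1$ unallocated items exists and can be computed in polynomial time.
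\end{theorem}

Algorithm~\ref{alg:partial} raises whenever its greedy choice succeeds.
Items of marginal cost zero are handed out only when that choice fails, and then in bulk.

\begin{algorithm}[htbp]
\caption{Finding a state in which few agents are not open}\label{alg:partial}
start with $n$ empty bundles\;
\While{$|P|\geq n$}{
 let $C$ be a strongly connected component of the equality graph with no outgoing edge\;
 for each $j\in C$ in turn, try to pick a new item $e_j\in P$ with $e_j\notin\cl_i(X_j)$ for all edges $i\to j$ inside $C$\;
 \eIf{all picks succeed}{raise $C$ with these items\;}
 {let $j$ be the agent for whom the pick failed\;
  choose an edge $i\to j$ inside $C$ that maximizes $|P\cap\cl_i(X_j)|$\;
  replace $X_j$ by $X_j\cup(P\cap\cl_i(X_j))$, which goes to $i$\;}
}
\end{algorithm}

\begin{lemma}\label{lem:phase1}
Algorithm~\ref{alg:partial} stops after at most $m$ iterations in a state with $|P|<n$, in which at most $2T\ln m+2$ agents are not open.
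\end{lemma}
\begin{proof}
Both updates are legal by Lemmas~\ref{lem:replace} and~\ref{lem:raise}, as $C$ is strongly connected.
Put $x=|P|-n+1$, so that $1\leq x\leq m$ at the start of each iteration.
When a pick fails, at least $x$ pool items have not been picked, and they are covered by at most $T$ closures.
The replacement therefore allocates at least $x/T$ items.
A raise also decreases $x$.
Just before the $a$-th replacement we have $1\leq x\leq m\exp(-(a-1)/T)$, so there are at most $T\ln m+1$ replacements.
Initially all agents are open.
A raise keeps open agents open, and a replacement affects at most two of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Run Algorithm~\ref{alg:partial}, and give one pool item to each open agent while items last.
The result is EFX by Proposition~\ref{prop:open}.
The pool had at most $n-1$ items and there were at least $n-2T\ln m-2$ open agents.
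\end{proof}

\section{EFX Allocations Exist in Large Populations}\label{sec:main}
We now prove the main result.

\begin{theorem}\label{thm:main}
For binary submodular costs with $T$ types and $n\geq300\,T^2\ln m$, a complete EFX allocation exists and can be computed in polynomial time.
\end{theorem}

If $m\leq n$, give each agent at most one item.
So assume $m>n$, which forces $m>200$.
Set
\[L=\lceil5\ln m\rceil,\qquad d=2TL .\]
Since $28Td\leq T^2(280\ln m+56)\leq300\,T^2\ln m$, we have
\begin{equation}\label{eq:n}
n\geq28\,Td .
\end{equation}
This is the only form in which the size of the population is used below.

Algorithm~\ref{alg:main} has four phases, the first of which is Algorithm~\ref{alg:partial}.
Call a type \emph{large} if it has at least $L+3$ open agents at the end of Phase~1, and let $R$ be the set of open agents of large types at that moment.
These notions stay fixed from now on.
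By Lemma~\ref{lem:phase1} and $L\geq10$,
\begin{equation}\label{eq:R}
|N\setminus R|\leq 2T\ln m+2+T(L+2)\leq d-2 .
\end{equation}
A state is \emph{regular} if at most two agents of $R$ are not open.
In a regular state at most $d$ agents are not open, and every large type is top and has more than $L$ open agents.

Later phases may return a great many items to the pool, so the size of the pool is not the right measure.
Items that lie in the closures of many bundles are easy to get rid of, and we count only the others.
For an item $e$, let $s(e)$ be the number of indices $j$ such that $e\in\cl_\tau(X_j)$ for some large type $\tau$.
Define
\[H=\{e\in P:s(e)<n/3\},\qquad H^+=\{e\in P:s(e)\leq n/2\}.\]
Then $H\subseteq H^+$.
Both sets depend on the bundles, but not on who holds them.

\begin{definition}\label{def:exit}
An edge $i\to j$ is \emph{active} if $i$ is reachable or $i=j$.
A regular state is an \emph{exit} if at least one of the following holds:
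\begin{itemize}
\item[(E1)] $|H\setminus\cl_i(X_j)|\leq n-4d$ for some active edge $i\to j$;
\item[(E2)] $|H|\leq n+2d$ and $|H^+|\geq n+d$.
\end{itemize}
\end{definition}

\begin{algorithm}[htbp]
\caption{Finding a complete EFX allocation when $m>n\geq300\,T^2\ln m$}\label{alg:main}
\tcp{From the end of Phase 1 on, test every regular state that is considered. At an exit, finish by Lemma~\ref{lem:exit}.}
\tcp{Phase 1: make the pool small.}
run Algorithm~\ref{alg:partial}\;
\tcp{Phase 2: make every agent reachable.}
\While{the set $W$ of unreachable agents is nonempty}{lower $W$ by Lemma~\ref{lem:lower}\;}
\tcp{Phase 3: make every top agent open.}
\For{each top agent $j$}{rebuild $X_j$ into a bundle of size $k$ that is tight only for top types (Lemma~\ref{lem:rebuild})\;}
\tcp{Phase 4: allocate the pool.}
raise the low agents, and then raise the level of a single top type (Lemma~\ref{lem:last})\;
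\end{algorithm}

\subsection{Finishing from an Exit}
The first lemma shows that one large closure suffices, even when its edge lies on no cycle.

\begin{lemma}\label{lem:closure}
Let $D\geq2$, and consider a state in which at most $D$ agents are not open.
If $|P\setminus\cl_i(X_j)|\leq n-2D$ for an active edge $i\to j$, then a complete EFX allocation can be computed in polynomial time.
\end{lemma}
\begin{proof}
We use induction on the size of $Q=P\cap\cl_i(X_j)$.
If $|Q|\leq D$, then $|P|\leq n-D$ and Proposition~\ref{prop:open} applies.
If there is a path from $j$ to $i$, replace $X_j$ by $X_j\cup Q$, which goes to $i$.
At least $n-D-2\geq n-2D$ agents are still open, and Proposition~\ref{prop:open} applies again.

Otherwise $|Q|>D$, agent $i$ is reachable, and no path leads from $j$ to $i$.
Since open agents are pairwise adjacent, no path leads from $j$ to an open agent either.
Follow edges from $j$ to a strongly connected component $C$ with no outgoing edge.
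It contains neither $i$ nor an open agent, so $|C|\leq D<|Q|$.
If some $e\in Q$ lies in $\cl_a(X_b)$ for an edge $a\to b$ inside $C$, replace $X_b$ by $X_b+e$, which goes to $a$.
If there is no such item, raise $C$ with any $|C|$ items of $Q$.

In both cases, only agents of $C$ change their bundles or levels.
A path from an open agent to $i$ avoids $C$, so it survives.
The bundle $X_j$ may have moved and may have gained an item of $Q$, but by (M1) its cost and closure for $i$ are unchanged.
Thus the hypothesis holds again with a smaller $Q$.
\end{proof}

Next we show that the pool items outside $H$ fit into a few bundles at no cost.
The proof is the usual analysis of greedy covering.

\begin{lemma}\label{lem:cover}
Let $\bX$ be regular, let $j\in N$, and let $J\subseteq P\setminus H$.
In polynomial time we can choose $L$ bundles for each large type, all distinct and all held by open agents other than $j$, and split $J$ into possibly empty sets $J_B$, one for each chosen bundle $B$, so that $J_B\subseteq\cl_{\tau(B)}(B)$.
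Here $\tau(B)$ is the type for which $B$ was chosen.
\end{lemma}
\begin{proof}
Perform $L$ rounds.
In a round, each large type $\tau$ in turn chooses an eligible unused bundle $B$ for which $\cl_\tau(B)$ contains the most uncovered items of $J$.
These items form $J_B$.

Let $\mathcal B$ be the family of eligible bundles that are never chosen.
At most $TL=d/2$ bundles are chosen.
Hence each $e\in J$ lies in the closure, for some large type, of at least $n/3-d-1-d/2\geq n/4$ members of $\mathcal B$.
Let $J'$ be the set of items uncovered at the end of a round.
In that round, type $\tau$ covered at least $\frac1n\sum_{B\in\mathcal B}|J'\cap\cl_\tau(B)|$ items.
Summing over the large types, the round covered at least $|J'|/4$ items.
Each round thus multiplies the number of uncovered items by at most $4/5$, and $m(4/5)^L<1$.
\end{proof}

To \emph{dispose of $J$ while sparing $X_j$}, apply Lemma~\ref{lem:cover}, permute the open agents' bundles so that each chosen $B$ goes to an agent of type $\tau(B)$, and add $J_B$ to $B$.
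By Proposition~\ref{prop:open} and (M1), the result is a state with the same levels.
It has at most $2d$ agents who are not open, and $X_j$ is still one of its bundles.

Disposal keeps reachable agents reachable.
Indeed, each type that had an open agent still has one, so all formerly open agents are reachable.
Every other reachable agent had a path from a formerly open agent on which no later agent was open, and the bundles of these later agents are untouched.

\begin{lemma}\label{lem:exit}
From an exit, a complete EFX allocation can be computed in polynomial time.
\end{lemma}
\begin{proof}
Suppose that (E1) holds.
Dispose of $P\setminus H$ while sparing $X_j$, so that the pool becomes $H$.
If $i$ was reachable, she still is.
If not, then $i=j$ was not open and has kept her bundle.
In both cases the edge from $i$ to the holder of $X_j$ is active, and Lemma~\ref{lem:closure} applies with $D=2d$.

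Suppose that (E2) holds.
Choose $G$ with $H\subseteq G\subseteq H^+$ and $n+d\leq|G|\leq n+2d$, and dispose of $P\setminus G$, sparing an arbitrary bundle.
Our aim is to raise all reachable agents at once.
As a preparation, repeat the following step while possible.
\begin{quote}
Find a pool item $e$ and an edge $i\to j$, with $i$ reachable and $j$ open, such that $e\in\cl_i(X_j)$ but $e\notin\cl_\tau(X_j)$ for every large type $\tau$.
Replace $X_j$ by $X_j+e$, which goes to $i$.
\end{quote}
The path needed for the replacement exists because $j$ is open.
The new bundle has $k+1$ items, so later steps do not modify it.
It costs $k+1$ for every large type, so it is always held by an agent outside $R$.
By~\eqref{eq:R} there are at most $d$ steps.
Afterwards $n\leq|P|\leq n+2d$, and at most $4d$ agents are not open.

Let $C$ be the set of reachable agents, which has no outgoing edge.
Say that $e\in P$ \emph{fits} $j\in C$ if $e\notin\cl_i(X_j)$ for all edges $i\to j$ with $i\in C$.
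If Lemma~\ref{lem:closure} applies with $D=4d$, we are done.
Otherwise each of these closures contains fewer than $(n+2d)-(n-8d)=10d$ pool items.
So, for each $j\in C$, fewer than $10Td$ pool items fail to fit $j$.

Conversely, fix a pool item $e$.
The open agents hold unmodified bundles of the exit state, in which $s(e)\leq n/2$.
Hence there are at least $n/2-4d\geq10Td$ open agents $j$ with $e\notin\cl_\tau(X_j)$ for all large $\tau$.
As the step above is no longer possible, $e$ fits all of them.

Hall's condition follows.
If $\emptyset\neq A\subseteq C$ and $|A|\leq n-10Td$, then at least $|A|$ items fit any one member of $A$.
If $|A|>n-10Td$, then each of the $|P|\geq n$ items fits some member of $A$.
So we can match the agents of $C$ to distinct fitting items and raise $C$.
Since $|C|\geq n-4d$, at most $6d$ items remain.
There are at least $n-4d\geq6d$ open agents, and Proposition~\ref{prop:open} completes the allocation.
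\end{proof}

\subsection{States That Are Not Exits}
Call a regular state \emph{tame} if it is not an exit and $|H^+|<n+d$.
A state $\bX'$ is a \emph{successor} of $\bX$ if, apart from a permutation, it arises by changing at most $d$ bundles, and its pool contains at most $d$ items outside the pool of $\bX$.
The distance between the two thresholds $n/3$ and $n/2$ ensures that a sequence of successors cannot jump over (E2).

\begin{lemma}\label{lem:tame}
Let $\bX$ be tame.
\begin{enumerate}
\item Every regular successor of $\bX$ is tame or an exit.
\item $|H|>n-4d\geq24\,Td$.
\item $|H^+\cap\cl_i(X_j)|<5d$ for every active edge $i\to j$.
\end{enumerate}
\end{lemma}
\begin{proof}
In passing to a successor $\bX'$, each $s(e)$ changes by at most $d\leq n/6$.
Thus an item of $H(\bX')$ either belongs to $H^+(\bX)$ or is new to the pool, and $|H(\bX')|<n+2d$.
If $\bX'$ is not an exit, then (E2) fails, which forces $|H^+(\bX')|<n+d$.
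This proves Property~1.

Since (E1) fails, $|H\setminus\cl_i(X_j)|>n-4d$ for every active edge.
Taking $i=j$ gives Property~2.
Property~3 follows from $H\subseteq H^+$ and $|H^+|<n+d$.
\end{proof}

The next lemma is the core of Phase~3.

\begin{lemma}\label{lem:rebuild}
Let $\bX$ be a tame state in which all agents are reachable and all agents of $R$ are open, and let $j$ be a top agent.
In polynomial time we can either find an exit, or change only the bundle of $j$, using items of $X_j\cup P$, so that it has $k$ items and is tight only for top types.
In the second case the new state has the same levels and satisfies the same hypotheses.
\end{lemma}
\begin{proof}
Call $Y\subseteq X_j\cup P$ a \emph{candidate} if it is valid and tight for some type.
Agent $j$ has edges to all open agents, and hence a path to every agent.
So for every candidate $Y$ and every agent $i$ for whom $Y$ is tight, one application of Lemma~\ref{lem:replace} to $\bX$ gives a regular state in which $i$ holds $Y$.
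For fixed $Y$ these states have the same bundles, and we write $H(Y)$ and $H^+(Y)$ for their sets $H$ and $H^+$.

Whenever we consider a candidate, we test all of its states and stop if one is an exit.
Assume that this never happens.
The first candidate is $X_j$, and every later one is obtained from an earlier one by removing an item and possibly adding another.
By Lemma~\ref{lem:tame}, all of their states are tame.
The edge from the holder of $Y$ to herself is active, so every candidate $Y$ that we consider satisfies
\begin{equation}\label{eq:cand}
|H(Y)|>24\,Td,\qquad |H^+(Y)\cap\cl_\rho(Y)|<5d\quad\text{whenever $Y$ is tight for $\rho$.}
\end{equation}

Start with $Y=X_j$, and apply the first applicable rule below until neither applies.

\emph{Rule 1.} If $Y-f$ is valid for some $f\in Y$, remove $f$.
Types for which $Y$ was tight remain tight, so we again have a candidate.

\emph{Rule 2.} If $Y$ is tight for a type $\tau$ and $|Y|>t_\tau$, use (M2) to choose $f\in Y$ with $c_\tau(Y-f)=t_\tau$.
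Pass to $Y-f+q$, where $q\in H(Y)$ satisfies
\begin{itemize}
\item[(a)] $q\notin\cl_\rho(Y)$ for every type $\rho$ with $c_\rho(Y)=t_\rho$;
\item[(b)] $q\notin\cl_\rho(Y-f)$ for every type $\rho$ with $c_\rho(Y)=t_\rho+1$ and $c_\rho(Y-f)=t_\rho$.
\end{itemize}

We show that such an item exists.
By~\eqref{eq:cand}, each type in (a) excludes fewer than $5d$ items of $H(Y)$.
If $q$ satisfies (a), then (M1) gives
\begin{equation}\label{eq:swap}
c_\rho(Y-f+q)=c_\rho(Y-f)+1\geq t_\rho\quad\text{whenever $Y$ is tight for $\rho$.}
\end{equation}
For every other type $\rho$, already $Y-f$ costs at least $t_\rho$.
So $Y-f+q$ is valid.

Now let $\rho$ be a type in (b) that excludes some $q'\in H(Y)$ satisfying (a), and consider $Y'=Y-f+q'$.
This set is valid and tight for $\rho$, and $\cl_\rho(Y')=\cl_\rho(Y-f)$.
Only one bundle differs between the states of $Y$ and $Y'$, so $H(Y)-q'\subseteq H^+(Y')$.
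By~\eqref{eq:cand} for $Y'$, type $\rho$ excludes at most $5d$ items of $H(Y)$.
Altogether at most $5Td<|H(Y)|$ items are excluded, so $q$ exists.

Consider the effect of Rule~2.
As Rule~1 did not apply, some type $\rho$ has $c_\rho(Y)=t_\rho$ and $c_\rho(Y-f)=t_\rho-1$.
By~\eqref{eq:swap}, the new set is tight for $\rho$, so it is a candidate.
Also by~\eqref{eq:swap}, it is no longer tight for $\tau$.
By (b), no type becomes tight.
Hence Rule~2 keeps $|Y|$ and decreases the number of tight types, while Rule~1 decreases $|Y|$.
The process ends after $O(mT)$ steps.

At the end, $Y$ is tight for some type, and $t_\tau=|Y|\geq k$ for every such type $\tau$.
So $|Y|=k$, and $Y$ is tight exactly for the top types.
Give $Y$ to $j$ and leave all other agents as in $\bX$.
This is one of the tested states, so it is tame.
Agent $j$ is open, and no other open agent is affected.
Only edges into $j$ have changed, and a path through $j$ can now start at $j$.
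Thus all agents remain reachable.
\end{proof}

It remains to describe Phase~4.
There may be too few items to raise all top agents, so we raise the level of only one top type.
The other top agents rely on Proposition~\ref{prop:cert} for their extra item.

\begin{lemma}\label{lem:last}
Consider a tame state in which all agents are reachable, and in which every top agent holds a bundle of size $k$ that is tight only for top types.
Then a complete EFX allocation can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $O$ be the set of top agents.
They are all open, and the set of at most $d$ low agents has no outgoing edge.
For each low agent $j$, choose a distinct item $e_j\in H$ that lies outside $\cl_\tau(X_j)$ for \emph{every} type $\tau$ for which $X_j$ is tight.
This is possible by Lemma~\ref{lem:tame}, because all edges are active and $|H|>5Td+d$.
Raise the low agents with these items.
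Now each bundle held outside $O$ costs every agent of $O$ at least $k+1$, and $O$ is still the set of open agents.
The new state is a regular successor, so by Lemmas~\ref{lem:exit} and~\ref{lem:tame} we may assume that it is tame.
From now on $\bt$, $P$ and $H$ refer to this state.

Let $\rho$ be a type with the most agents in $O$.
It has at least $(n-d)/T\geq27d$ agents, all of them in $O$.
Apply Lemma~\ref{lem:cover} with $J=P\setminus H$ and any $j$.
Call a chosen bundle $B$ \emph{reserved} if $J_B\subseteq\cl_\rho(B)$.
Permute the bundles within $O$ so that the at most $d/2$ reserved bundles go to agents of type $\rho$, and every other chosen bundle $B$ goes to an agent of type $\tau(B)\neq\rho$.
Add $J_B$ to each chosen bundle $B$ that is not reserved.
Such a bundle stays tight for its holder and now costs type $\rho$ at least $k+1$.
The sets $J_B$ of the reserved bundles stay unallocated for the moment.

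The only bundles that still cost $k$ for $\rho$ are the bundles of size $k$ held in $O$, and there are at least $n-3d/2$ of them.
Process them one at a time.
To the current bundle $B$, add an unallocated item outside $\cl_\rho(B)$, taking it from $H$ if possible.
There are two cases.

\emph{Case 1: for some $B$ there is no such item.}
Then $B$ together with all unallocated items is tight for $\rho$.
Give this set to an agent of type $\rho$.
If she did not hold $B$, she hands her own bundle, which has at most $k+1$ items, to the former holder of $B$.
The allocation is complete and all bundles are valid for $\bt$.
Each bundle is tight for its holder, or has at most $k+1$ items and is held in $O$.
By Proposition~\ref{prop:cert} it is EFX.

\emph{Case 2: every bundle receives an item.}
Then fewer than $5d$ items of $H$ are unallocated.
Indeed, if all the added items came from $H$, then fewer than $(n+d)-(n-3d/2)<5d$ are left.
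Otherwise, at some moment all unallocated items of $H$ lay in $\cl_\rho(B)$, and Property~3 of Lemma~\ref{lem:tame} gives the bound.

Add to each reserved bundle what is left of its set $J_B$.
By (M1), its cost for $\rho$ stays $k+1$.
Give the remaining items of $H$ to distinct agents of type $\rho$ whose bundles are not reserved.
There are more than $26d$ such agents.
The allocation is now complete.
All bundles are valid for the vector $\bt'$ obtained from $\bt$ by setting $t'_\rho=k+1$.
An agent of type $\rho$ holds a bundle of cost $k+1$ or of size at most $k+2$.
Any other agent holds a tight bundle, or belongs to $O$ and holds $k+1$ items.
By Proposition~\ref{prop:cert} for $\bt'$, the allocation is EFX.
\end{proof}

We can now put the four phases together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If Algorithm~\ref{alg:main} meets an exit, Lemma~\ref{lem:exit} applies, so suppose that it does not.
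After Phase~1 all agents of $R$ are open and $|P|<n$, so the state is tame.

In Phase~2, the set $W$ of unreachable agents has no incoming edge and contains no open agent.
Hence $|W|\leq d$, and lowering $W$ gives a successor in which all agents of $R$ are still open.
It is tame by Lemma~\ref{lem:tame}.
Each lowering enlarges the pool, so after at most $m$ of them every agent is reachable.

Phase~3 applies Lemma~\ref{lem:rebuild} once to each top agent.
An application preserves the hypotheses of that lemma, the levels, and all other bundles.
The resulting state satisfies the hypotheses of Lemma~\ref{lem:last}, which gives a complete EFX allocation.
Each phase takes polynomially many steps, and closures, equality graphs and exit tests need polynomially many oracle calls.
\end{proof}

\section{EFX Allocations Exist When No Type Is Rare}\label{sec:mult}
When every type has several agents, we can construct the bundles first and choose their holders at the end.
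This gives a short proof with no condition on $m$.

\begin{theorem}\label{thm:mult}
For binary submodular costs with $T$ types, each shared by at least $T$ agents, a complete EFX allocation exists and can be computed in polynomial time.
\end{theorem}

We work with $T$ \emph{special} bundles $Z_1,\ldots,Z_T$ and $n-T$ \emph{ordinary} bundles.
Call a partition of $M$ into such bundles \emph{final} for $\bt$ if all bundles are valid, every ordinary bundle has at most $\min_\tau t_\tau+1$ items, and every special bundle either obeys the same bound or is tight for some type.
A final partition yields a complete EFX allocation.
Indeed, each type has at least $T$ agents, so we can give the tight special bundles to distinct agents for whom they are tight, assign the other bundles arbitrarily, and apply Proposition~\ref{prop:cert}.

If $Z$ is valid and $Z-f$ is not, then $Z$ is tight for some type, because marginals are binary.
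In particular, an inclusion-minimal valid set is tight for some type.
(The empty set is valid only for $\bt=\mathbf 0$, and then it is tight.)
Minimal valid sets play a role similar to that of minimal envied sets for goods \citep{CKMS21}.
The following lemma turns a packing and a covering into a partition.

\begin{lemma}\label{lem:home}
Let $Z_1,\ldots,Z_T$ be disjoint valid subsets of a set $V$.
Suppose that $V\subseteq F_1\cup\cdots\cup F_T$, where $c_\tau(F_\tau)\leq t_\tau$ for each $\tau$.
Then in polynomial time we can partition $V$ into $T$ valid sets, each tight for some type.
\end{lemma}
\begin{proof}
Give every $e\in V$ a \emph{home} $\tau$ with $e\in F_\tau$.
Add each item of $V\setminus\bigcup_\tau Z_\tau$ to the set indexed by its home.
While some item is away from home and can be removed from its set without destroying validity, move it home.
Each item moves at most once, and all sets stay valid.
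At the end, if $Z_\tau$ contains an item that is away from home, that item cannot be removed, so $Z_\tau$ is tight for some type.
Otherwise $Z_\tau\subseteq F_\tau$, and it is tight for $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
We proceed in rounds $k=0,1,\ldots$, and $P$ denotes the current set of unused items.
At the start of round $k$ we have $\bt=(k,\ldots,k)$.
Each ordinary bundle has $k$ items and costs $k$ for every type, and each special bundle is a minimal valid set.
For $k=0$ all bundles are empty.
A round has two steps, either of which may end with a final partition.

\emph{Step 1: extend the ordinary bundles.}
Take each ordinary bundle $Y$ in turn, and put $F=\bigcup_\tau\cl_\tau(Y)$.
Adding an item outside $F$ makes $Y$ cost $k+1$ for every type.
\begin{itemize}
\item If $P$ has an item outside $F$, add it to $Y$.
\item Otherwise, suppose that a special bundle $Z$ has an item $e\notin F$.
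If $(Z-e)\cup P$ is valid, move $e$ to $Y$ and replace $Z$ by a minimal valid subset of $(Z-e)\cup P$.
If it is not valid, then $Z\cup P$ is tight for some type, and adding $P$ to $Z$ gives a final partition.
\item Otherwise $V=P\cup Z_1\cup\cdots\cup Z_T\subseteq F$.
Lemma~\ref{lem:home} with $F_\tau=\cl_\tau(Y)$ gives a final partition.
\end{itemize}

\emph{Step 2: extend the special bundles.}
The ordinary bundles now have $k+1$ items and cost $k+1$ for every type.
They meet the requirements of a final partition for every $\bt\in\{k,k+1\}^T$.
We raise the coordinates of $\bt$ from $k$ to $k+1$ in $T$ passes.
At the start of pass $\tau$, every special bundle is a minimal valid set for $\bt$.
Let $\bt'$ be $\bt$ with coordinate $\tau$ increased to $k+1$, and take each special bundle $Z$ in turn.

If $c_\tau(Z\cup P)\geq k+1$, replace $Z$ by a minimal subset $Z'$ of $Z\cup P$ that is valid for $\bt'$.
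Then $Z'$ is still allowed in a final partition for $\bt$.
To see this, suppose that $Z'$ is tight for no type other than $\tau$.
By minimality, removing any item brings its cost for $\tau$ below $k+1$.
Hence $c_\tau(Z')=k+1$, and $|Z'|=k+1$ by (M2).

If instead $c_\tau(Z\cup P)=k$, add $P$ to $Z$.
This bundle is tight for $\tau$, and the partition is final for $\bt$.
When all special bundles have been replaced, set $\bt=\bt'$ and continue with the next pass.

After $T$ passes, the conditions for round $k+1$ hold.
No set costs more than $m$, so a final partition is found by round $m$.
Every round takes polynomial time.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alkan et al.(1991)]{ADG91}
A.~Alkan, G.~Demange and D.~Gale.
Fair allocation of indivisible goods and criteria of justice.
\emph{Econometrica} 59(4), 1991.

\bibitem[Babaioff et al.(2021)]{BEF21}
M.~Babaioff, T.~Ezra and U.~Feige.
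Fair and truthful mechanisms for dichotomous valuations.
In \emph{AAAI}, 2021.

\bibitem[Barman et al.(2023)]{BNV23}
S.~Barman, V.~V.~Narayan and P.~Verma.
Fair chore division under binary supermodular costs.
In \emph{AAMAS}, 2023. arXiv:2302.11530.

\bibitem[Bu et al.(2023)]{BSY23}
X.~Bu, J.~Song and Z.~Yu.
EFX allocations exist for binary valuations.
arXiv:2308.05503, 2023.

\bibitem[Caragiannis et al.(2019)]{CKMPS19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D.~Procaccia, N.~Shah and J.~Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation} 7(3), 2019.

\bibitem[Chaudhury et al.(2021)]{CKMS21}
B.~R.~Chaudhury, T.~Kavitha, K.~Mehlhorn and A.~Sgouritsa.
A little charity guarantees almost envy-freeness.
\emph{SIAM Journal on Computing} 50(4), 2021.

\bibitem[Christoforidis(2026)]{C26}
V.~Christoforidis.
A note on EFX inapproximability for chores.
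arXiv:2605.21448, 2026.

\bibitem[Christoforidis and Santorinaios(2024)]{CS24}
V.~Christoforidis and C.~Santorinaios.
On the pursuit of EFX for chores: non-existence and approximations.
In \emph{IJCAI}, 2024. arXiv:2406.10752.

\bibitem[He and Tao(2026)]{HT26}
W.~He and B.~Tao.
EFX for additive chores: nonexistence, Pareto incompatibility, and bi-valued existence.
arXiv:2606.08872, 2026.

\bibitem[HV et al.(2025)]{HGNV25}
V.~Prakash HV, P.~Ghosal, P.~Nimbhorkar and N.~Varma.
EFX exists for three types of agents.
In \emph{EC}, 2025.

\bibitem[Lin et al.(2026a)]{LLTZ26}
Lin et al.
Binary XOS and binary supermodular chore instances without a complete EFX allocation, 2026.
Cited as reported by Sarkar and Sadhukhan (2026), where it is reference [LLTZ26].

\bibitem[Lin et al.(2026b)]{LWZ26}
Z.~Lin, X.~Wu and S.~Zhou.
Revisiting EFX and fPO allocations for binary chores.
arXiv:2609.13970, 2026.

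\bibitem[Lipton et al.(2004)]{LMMS04}
R.~J.~Lipton, E.~Markakis, E.~Mossel and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{EC}, 2004.

\bibitem[Mahara(2023)]{M23}
R.~Mahara.
Existence of EFX for two additive valuations.
\emph{Discrete Applied Mathematics}, 2023.

\bibitem[Oxley(2011)]{O11}
J.~Oxley.
\emph{Matroid Theory}, second edition.
Oxford University Press, 2011.

\bibitem[Sarkar and Sadhukhan(2026)]{SS26}
M.~Sarkar and S.~Sadhukhan.
Envy-free chore allocation with unit subsidies under negative dichotomous valuations.
arXiv:2609.14465, 2026.

\bibitem[Tao et al.(2025)]{TWYZ25}
B.~Tao, X.~Wu, Z.~Yu and S.~Zhou.
On the existence of EFX (and Pareto-optimal) allocations for binary chores.
\emph{Theoretical Computer Science}, 2025. arXiv:2308.12177.

\end{thebibliography}
\end{document}
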